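# Sparse Precision Matrix Estimation with Calibration: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence rates and the model selection guarantee of the EPIC estimator of Zhao and Liu (2013), for elliptical distributions with bounded fourth moments, variances bounded below, and a sparse inverse correlation matrix. One scalar inequality, applied to the final estimator, replaces both the usual thresholding argument and a separate perturbation analysis of the rescaling step. We also prove the required concentration bounds and make the phrase "for large enough $n$" explicit. With the original scale in Catoni's M-estimator, the rates hold beyond a sample size that depends on the tails of the distribution, and an example shows that they fail under $\log d/n\to0$ alone. With the scale $\sqrt{\log d/n}$, the same proof needs only $n\gtrsim\log d$.

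## 1 Introduction

We revisit the following problem: given $n$ independent copies of an elliptical random vector $\boldsymbol X\in\mathbb R^d$ with covariance matrix $\boldsymbol\Sigma$, estimate the sparse matrix $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$, where $d$ may be much larger than $n$. The EPIC method of Zhao and Liu (2013) estimates the inverse correlation matrix by a calibrated linear program, and rescales it by robust estimates of the standard deviations. Their main result, Theorem 4.2, bounds the error in four norms and shows that all sufficiently large entries are selected.

Existing analyses of such estimators go back to the CLIME method of Cai et al. (2011). One first bounds the entrywise error by some $t$, a step for which Loh and Tan (2018, Lemma 4) give a concise account. One then passes to the matrix $\ell_1$ norm. The shortest version of this passage that we know is Lemma 7 of Cai et al. (2016): if $\max_j\sum_k|\boldsymbol\Omega_{kj}|^q\le s$ with $q\in[0,1)$, and no estimated column has larger $\ell_1$ norm than the true one, then

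$$\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_1\le12\,s\,t^{1-q}.\tag{1.1}$$

EPIC itself is analyzed further in Zhao and Liu (2014), and Lu et al. (2018) quote a deterministic bound from the appendices of that paper. We have not had access to the proofs of Zhao and Liu, and take the argument through (1.1) as our benchmark.

For EPIC, this argument has three costs: (1) The proof of (1.1) introduces an auxiliary thresholded estimator, splits the error into two parts, and bounds one part by three further sums; (2) Rescaling destroys the comparison of $\ell_1$ norms that (1.1) requires, so one must also expand a product of three estimated matrices and absorb the cross terms; (3) The standard deviations must be estimated at the rate $\sqrt{\log d/n}$, whereas the standard bound for Catoni's estimator, at the scale used by EPIC, gives $\log d/\sqrt n$.

To remove the first two costs, we use the inequality

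$$|x-y|\le|x|-|y|+2\min\{|y|,\,|x-y|\},\qquad x,y\in\mathbb R.\tag{1.2}$$

For either value of the minimum, this is the triangle inequality. We sum it over a column of the final estimator, expressed in the true standardized units. The rescaling error falls into the same sum. The proof therefore needs no thresholding, index sets, or expansion of matrix products. Inequality (1.2) is the coordinatewise form of the familiar cone inequality of $\ell_1$ minimization (see Candès and Tao, 2007). The resulting sum is the capped $\ell_1$ measure used for other precision matrix estimators by Sun and Zhang (2013) and Wu et al. (2021, Remark 1). Our simplification lies in applying it once, after symmetrization and rescaling.

The third cost concerns the statement itself. Zhao and Liu assert their bounds "for large enough $n$" without specifying the threshold. For their scale, we obtain the same rates and the same probability beyond an explicit threshold, which is finite for every distribution they allow. The stronger reading, in which a small value of $\log d/n$ suffices, is false for that scale (Section 5). It becomes true for the scale $\sqrt{\log d/n}$, and one proof covers both scales. The only outside result we use, beyond elementary facts, is the bounded differences inequality.

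## 2 Background

Throughout, $n,d\ge2$ and

$$r=\sqrt{\frac{\log d}{n}}.$$

For a matrix $\mathbf A$ with columns $\mathbf A_{*j}$, we write $\|\mathbf A\|_1=\max_j\|\mathbf A_{*j}\|_1$ and $\|\mathbf A\|_{\max}=\max_{k,j}|\mathbf A_{kj}|$. The spectral and Frobenius norms are $\|\mathbf A\|_2$ and $\|\mathbf A\|_{\mathrm F}$. Every symmetric $\mathbf A\in\mathbb R^{d\times d}$ satisfies

$$\|\mathbf A\boldsymbol v\|_\infty\le\|\mathbf A\|_1\|\boldsymbol v\|_\infty,\qquad\|\mathbf A\|_2\le\|\mathbf A\|_1,\qquad\frac1d\|\mathbf A\|_{\mathrm F}^2\le\|\mathbf A\|_{\max}\|\mathbf A\|_1.\tag{2.1}$$

The first and third bounds are Hölder's inequality. The second is the first applied to an eigenvector.

**Definition 2.1** (Fang et al., 1990). *A random vector $\boldsymbol X$ with mean $\boldsymbol\mu$ and invertible covariance matrix $\boldsymbol\Sigma=\mathbf A\mathbf A^T$, where $\mathbf A\in\mathbb R^{d\times d}$, is elliptical if*

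$$\boldsymbol X\overset d=\boldsymbol\mu+\xi\mathbf A\boldsymbol U.$$

*Here $\boldsymbol U$ is uniform on the unit sphere, and $\xi\ge0$ is independent of $\boldsymbol U$, has a continuous distribution, and satisfies $\mathbb E\xi^2=d$.*

Let $\theta_j^2=\operatorname{Var}(X_j)$ and $\boldsymbol\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$. Let $\mathbf Z$ be the correlation matrix and $\boldsymbol\Gamma=\mathbf Z^{-1}$, so that $\boldsymbol\Gamma=\boldsymbol\Theta\boldsymbol\Omega\boldsymbol\Theta$.

## 3 Method

We recall the three steps of EPIC. The observations are $\boldsymbol x_i=(x_{i1},\dots,x_{id})^T$ for $i=1,\dots,n$.

### 3.1 Correlation Matrix and Standard Deviation Estimation

Set $\widehat{\mathbf Z}_{jj}=1$ and, for $k\ne j$,

$$\widehat{\mathbf Z}_{kj}=\sin\Big(\frac\pi2T_{kj}\Big),\qquad T_{kj}=\frac2{n(n-1)}\sum_{i<i'}\operatorname{sign}\big((x_{ik}-x_{i'k})(x_{ij}-x_{i'j})\big).$$

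Let $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$. For a scale $\alpha>0$, Catoni's estimate $\widehat Y$ of $\mathbb EY$ from observations $Y_1,\dots,Y_n$ is the unique solution of

$$\sum_{i=1}^n\psi\big(\alpha(Y_i-\widehat Y)\big)=0.$$

Taking $Y=X_j$ and $Y=X_j^2$ gives $\widehat\mu_j$ and $\widehat m_j$. Put $\widehat\theta_j=(\widehat m_j-\widehat\mu_j^2)^{1/2}$ and $\widehat{\boldsymbol\Theta}=\operatorname{diag}(\widehat\theta_1,\dots,\widehat\theta_d)$. If $\widehat m_j\le\widehat\mu_j^2$, the original estimator is undefined, and we set $\widehat\theta_j=1$. The scale chosen by Zhao and Liu is

$$\alpha_0=\sqrt{\frac2{nK_{\max}}},$$

where $K_{\max}$ bounds all the variances $\operatorname{Var}(X_j)$ and $\operatorname{Var}(X_j^2)$.

### 3.2 Calibrated Inverse Correlation Matrix Estimation

Fix $c>0$ and $\lambda>0$. For each $j$, let $(\widehat{\boldsymbol\Gamma}_{*j},\widehat\tau_j)$ be any solution of

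$$\min_{\boldsymbol g,\tau}\ \|\boldsymbol g\|_1+c\tau\quad\text{s.t.}\quad\|\widehat{\mathbf Z}\boldsymbol g-\mathbf I_{*j}\|_\infty\le\lambda\tau,\quad\|\boldsymbol g\|_1\le\tau.\tag{3.1}$$

Let $\widetilde{\boldsymbol\Gamma}_{kj}=\widetilde{\boldsymbol\Gamma}_{jk}$ be whichever of $\widehat{\boldsymbol\Gamma}_{kj}$ and $\widehat{\boldsymbol\Gamma}_{jk}$ has the smaller absolute value, with ties broken arbitrarily. This is the symmetrization of Cai et al. (2011). The display in Zhao and Liu (2013) omits the absolute value on $\widehat{\boldsymbol\Gamma}_{jk}$, which we read as a misprint.

### 3.3 Precision Matrix Estimation

The EPIC estimator is

$$\widehat{\boldsymbol\Omega}=\widehat{\boldsymbol\Theta}^{-1}\widetilde{\boldsymbol\Gamma}\widehat{\boldsymbol\Theta}^{-1}.$$

## 4 Statistical Properties

For $q\in[0,1)$, with the convention $0^0=0$, let

$$\mathcal U_q(s,M)=\Big\{\boldsymbol\Gamma=\boldsymbol\Gamma^T\succ0\ \Big|\ \max_j\sum_k|\boldsymbol\Gamma_{kj}|^q\le s,\ \|\boldsymbol\Gamma\|_1\le M\Big\}.$$

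The model assumptions are those of Zhao and Liu:

(A.1) $\boldsymbol\Gamma\in\mathcal U_q(s,M)$.

(A.2) $|\mu_j|\le\mu_{\max}$ and $0<\theta_{\min}\le\theta_j\le\theta_{\max}$ for all $j$.

(A.3) $\mathbb EX_j^4\le K$ for all $j$.

A *constant* may depend on $c$ and on the fixed bounds in (A.2) and (A.3), but not on $n,d,s,M$ or $q$. We treat two choices of scale:

(B.1) $\alpha=\alpha_0$, and $n$ is large enough that

$$n\,\mathbb P\Big(\|\boldsymbol X\|_\infty^4>\frac n{4\log d}\Big)\le\frac1{d^3}.\tag{4.1}$$

(B.2) $\alpha=r$.

Since $\mathbb E\|\boldsymbol X\|_\infty^4\le dK<\infty$, the left side of (4.1) tends to zero as $n\to\infty$ for each fixed distribution. Thus (4.1) excludes no distribution satisfying (A.3). It specifies how large $n$ must be.

The following lemma supplies the two concentration bounds. It is proved in Appendix A.

**Lemma 4.1.** *Let $\boldsymbol X$ be elliptical and satisfy (A.1)–(A.3). With $\kappa_1=10$,*

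$$\mathbb P\big(\|\widehat{\mathbf Z}-\mathbf Z\|_{\max}\le\kappa_1r\big)\ge1-d^{-3}.\tag{4.2}$$

*There are constants $\kappa_2\ge1$ and $N\ge\kappa_2^2$ such that, if $n\ge N\log d$ and either (B.1) or (B.2) holds, then*

$$\mathbb P\Big(\max_j\big|\theta_j^2/\widehat\theta_j^2-1\big|\le\kappa_2r\Big)\ge1-2d^{-3}.\tag{4.3}$$

We can now state Theorem 4.2 of Zhao and Liu (2013) with its sample size requirement made explicit. The proof is in Appendix B.

**Theorem 4.2.** *Let $\boldsymbol X$ be elliptical and satisfy (A.1)–(A.3), and take $\lambda=\kappa_1r$. There are constants $C_1,\dots,C_4$ with the following properties.*

*(i) Suppose that $n\ge N\log d$ and either (B.1) or (B.2) holds. With probability at least $1-3d^{-3}$, for $p=1,2$,*

$$\begin{aligned}
\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_p^2&\le C_1M^{4-4q}s^2\Big(\frac{\log d}n\Big)^{1-q},\\
\frac1d\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\mathrm F}^2&\le C_2M^{4-2q}s\Big(\frac{\log d}n\Big)^{1-q/2},\\
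\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\max}&\le C_3M^2\sqrt{\frac{\log d}n}.
\end{aligned}$$

*(ii) Let $E$ and $\widehat E$ be the supports of $\boldsymbol\Omega$ and $\widehat{\boldsymbol\Omega}$, and suppose that $\min_{(k,j)\in E}|\boldsymbol\Omega_{kj}|\ge C_4M^2r$. For every scale $\alpha>0$, we have $\mathbb P(E\subseteq\widehat E)\ge1-d^{-3}$. This probability tends to one when $d\to\infty$, and also when $n\to\infty$ with the distribution fixed.*

**Remark 4.3.** There is no growth condition on $s$ or $M$, and $\kappa_1$ may be any constant for which (4.2) holds. Both scales allow $d\gg n$. For Gaussian data, for example, the Gaussian tail bound and a union bound give (4.1) once $n$ exceeds a constant multiple of $\log d\cdot\log^2(nd)$. Under (B.2), the sample size requirement is uniform over the whole model.

## 5 A Heavy-Tailed Example

It is known that Catoni's estimator loses its subgaussian guarantee when the scale does not depend on the confidence level (Catoni, 2012; Lugosi and Mendelson, 2019, Section 2.2). The next result, proved in Appendix C, shows that EPIC inherits this loss. Hence (4.1) cannot simply be deleted from (B.1). The proof of Theorem 4.2 does not use this example.

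**Proposition 5.1.** *Let $d=n^2$, and let $\boldsymbol X$ be multivariate $t$ with $5$ degrees of freedom, mean $\mathbf 0$ and covariance $\mathbf I$, so that (A.1)–(A.3) hold with $s=M=1$. Take $\lambda=\kappa_1r$ and $\alpha=\alpha_0$, with $K_{\max}$ fixed. For every $C>0$ and all sufficiently large $n$,*

$$\mathbb P\big(\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\max}>Cr\big)>3d^{-3}.$$

## Appendix A: Proof of Lemma 4.1

The first part uses the classical arcsine identity (Kruskal, 1958; Lindskog et al., 2003) in the same way as Liu et al. (2012). The second is the exponential moment argument of Catoni (2012), with the exponent allowed to exceed the scale.

**Correlations.** The difference of two independent copies of $\boldsymbol X$ has the form $\mathbf A\boldsymbol W$, where $\boldsymbol W=\xi\boldsymbol U-\xi'\boldsymbol U'$. The vector $\boldsymbol W$ is rotation invariant, and is almost surely nonzero because $\xi\ne\xi'$ almost surely.

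For $k\ne j$, rows $k$ and $j$ of $\mathbf A$ meet at the angle $\phi=\arccos\mathbf Z_{kj}$. The projection of $\boldsymbol W$ onto their plane has a uniform direction, so its inner products with these rows have opposite signs with probability $\phi/\pi$. Hence $\mathbb ET_{kj}=1-2\phi/\pi$, that is, $\mathbf Z_{kj}=\sin(\frac\pi2\mathbb ET_{kj})$.

The bounded differences inequality (McDiarmid, 1989) states that if a function $f$ of $n$ independent variables changes by at most $a$ when one variable is changed, then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-2x^2/(na^2)}$ for $x>0$. It applies to $T_{kj}$ with $a=4/n$. Since the sine is 1-Lipschitz,

$$\mathbb P\big(|\widehat{\mathbf Z}_{kj}-\mathbf Z_{kj}|>x\big)\le2e^{-nx^2/(2\pi^2)}.\tag{1}$$

For $x=10r$, the right side is at most $2d^{-5}$. A union bound over the $\binom d2$ pairs proves (4.2).

**Standard deviations.** Put $b=\max(\alpha,r)$, $v=K+1$ and $u=(v+7)b$. Since $K_{\max}\ge\theta_{\min}^2$, we have $\alpha_0\le2r/\theta_{\min}$, so $u$ is at most a constant times $r$. Choose $N$ so that $n\ge N\log d$ implies

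$$u\le1,\qquad v+1\le\frac1{2r},\qquad2(1+\mu_{\max})u\le\frac{\theta_{\min}^2}2.$$

We claim that

$$\exp\Big(\frac b\alpha\psi(\alpha y)\Big)\le1+by+b^2y^2\qquad\text{if }b=\alpha\text{ or }|by|\le1.\tag{2}$$

Indeed, $e^{\psi(z)}\le1+z+z^2/2$ for all $z$, because $(1+z+z^2/2)(1-z+z^2/2)\ge1$. This settles the case $b=\alpha$. In general, $\frac b\alpha\psi(\alpha y)$ lies between $\psi(by)$ and $by$, because $\psi$ is odd and concave on $[0,\infty)$ with $\psi'(0)=1$. The other case then follows from $e^z\le1+z+z^2$ for $|z|\le1$.

If $b=\alpha$, let $\mathcal B$ be the whole sample space. Otherwise $b=r$ and (B.1) is in force, and we let $\mathcal B=\{\max_{i,j}x_{ij}^2\le1/(2r)\}$. In both cases $\mathbb P(\mathcal B)\ge1-d^{-3}$.

Let $Y$ be one of the $4d$ variables $\pm X_j,\pm X_j^2$, and set $y_i=Y_i-\mathbb EY-u$. Since $\mathbb EY^2\le v$, we have $\mathbb Ey_i=-u$ and $\mathbb Ey_i^2\le v+1$. On $\mathcal B$, inequality (2) applies to every $y_i$: either $b=\alpha$, or $|y_i|\le1/(2r)+v+1\le1/b$.

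If $\widehat Y\ge\mathbb EY+u$, then $\sum_i\psi(\alpha y_i)\ge0$ by monotonicity. The factors $1+by_i+b^2y_i^2$ are positive and independent, so Markov's inequality gives

$$\begin{aligned}
\mathbb P\big(\mathcal B,\ \widehat Y\ge\mathbb EY+u\big)&\le\mathbb P\Big(\prod_i(1+by_i+b^2y_i^2)\ge1\Big)\\
&\le\big(1-bu+b^2(v+1)\big)^n=(1-6b^2)^n\le d^{-6}.
\end{aligned}$$

Replacing $Y$ by $-Y$ changes the sign of $\widehat Y$. Therefore, outside an event of probability at most $d^{-3}+4d^{-5}\le2d^{-3}$, every $\widehat\mu_j$ and $\widehat m_j$ is within $u$ of its target. In that case

$$|\widehat m_j-\widehat\mu_j^2-\theta_j^2|\le u+u(2\mu_{\max}+u)\le2(1+\mu_{\max})u\le\theta_{\min}^2/2.$$

It follows that $|\theta_j^2/\widehat\theta_j^2-1|\le4(1+\mu_{\max})u/\theta_{\min}^2\le\kappa_2r$ for a constant $\kappa_2\ge1$. Finally, increase $N$ to $\kappa_2^2$ if necessary. ∎

## Appendix B: Proof of Theorem 4.2

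**Rates of convergence.** We work on the events in (4.2) and (4.3), which hold together with probability at least $1-3d^{-3}$. Put $\varepsilon=\kappa_2r\le1$. Fix $j$, and write $\boldsymbol\gamma=\boldsymbol\Gamma_{*j}$ and $\widehat{\boldsymbol\gamma}=\widehat{\boldsymbol\Gamma}_{*j}$.

We begin with feasibility, as in Cai et al. (2011). Since $\widehat{\mathbf Z}\boldsymbol\gamma-\mathbf I_{*j}=(\widehat{\mathbf Z}-\mathbf Z)\boldsymbol\gamma$, the pair $(\boldsymbol\gamma,\|\boldsymbol\gamma\|_1)$ is feasible in (3.1). Thus

$$(1+c)\|\widehat{\boldsymbol\gamma}\|_1\le\|\widehat{\boldsymbol\gamma}\|_1+c\widehat\tau_j\le(1+c)\|\boldsymbol\gamma\|_1,$$

so $\|\widehat{\boldsymbol\gamma}\|_1\le\|\boldsymbol\gamma\|_1\le M$ and $\widehat\tau_j\le(1+1/c)M$. Also,

$$\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma\|_\infty=\|\boldsymbol\Gamma(\mathbf Z\widehat{\boldsymbol\gamma}-\mathbf I_{*j})\|_\infty\le M\big(\lambda\widehat\tau_j+\|\widehat{\mathbf Z}-\mathbf Z\|_{\max}\|\widehat{\boldsymbol\gamma}\|_1\big).\tag{3}$$

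Symmetrization increases neither the magnitude of an entry nor the largest entrywise error. Hence, using only the event in (4.2),

$$\|\widetilde{\boldsymbol\Gamma}_{*j}\|_1\le\|\boldsymbol\gamma\|_1,\qquad\|\widetilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_{\max}\le(2+1/c)\lambda M^2.\tag{4}$$

Now let $\mathbf G=\boldsymbol\Theta\widehat{\boldsymbol\Omega}\boldsymbol\Theta$. The entry $\mathbf G_{kj}$ equals $\widetilde{\boldsymbol\Gamma}_{kj}$ times the geometric mean of $\theta_k^2/\widehat\theta_k^2$ and $\theta_j^2/\widehat\theta_j^2$. This factor lies in $[1-\varepsilon,1+\varepsilon]$, so

$$\|\mathbf G_{*j}\|_1\le(1+\varepsilon)\|\boldsymbol\gamma\|_1,\qquad\|\mathbf G-\boldsymbol\Gamma\|_{\max}\le t:=(2+1/c)\lambda M^2+\varepsilon M.$$

Sum (1.2) over $k$, with $x=\mathbf G_{kj}$ and $y=\gamma_k$. Since $\varepsilon|\gamma_k|\le\min\{|\gamma_k|,t\}\le|\gamma_k|^qt^{1-q}$, we obtain

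$$\|\mathbf G_{*j}-\boldsymbol\gamma\|_1\le\sum_k\Big(\varepsilon|\gamma_k|+2\min\{|\gamma_k|,t\}\Big)\le3s\,t^{1-q}.\tag{5}$$

It remains to read off the constants. The entries of $\mathbf Z$ lie in $[-1,1]$, so $1=(\mathbf Z\boldsymbol\gamma)_j\le M$. Thus $t\le C_0M^2r$, where $C_0=(2+1/c)\kappa_1+\kappa_2\ge1$. Moreover, $|\widehat{\boldsymbol\Omega}_{kj}-\boldsymbol\Omega_{kj}|\le|\mathbf G_{kj}-\boldsymbol\Gamma_{kj}|/\theta_{\min}^2$. With $C_3=C_0/\theta_{\min}^2$, this gives

$$\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\max}\le C_3M^2r,\qquad\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_1\le3C_3s(M^2r)^{1-q}.$$

Part (i) follows from (2.1), with $C_1=9C_3^2$ and $C_2=3C_3^2$.

**Model selection.** For every $\alpha$, the set $\widehat E$ is the support of $\widetilde{\boldsymbol\Gamma}$. Take $C_4=C_3$. For $(k,j)\in E$,

$$|\boldsymbol\Gamma_{kj}|\ge\theta_{\min}^2|\boldsymbol\Omega_{kj}|\ge C_0M^2r>(2+1/c)\lambda M^2.$$

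By (4), $E\subseteq\widehat E$ on the event in (4.2), which has probability at least $1-d^{-3}$.

Finally, fix the distribution and let $n\to\infty$. By (1), $\widehat{\mathbf Z}\to\mathbf Z$ in probability. When $\widehat{\mathbf Z}$ is invertible, the pair $(\widehat{\mathbf Z}^{-1}\mathbf I_{*j},\|\widehat{\mathbf Z}^{-1}\mathbf I_{*j}\|_1)$ is feasible, so $\|\widehat{\boldsymbol\gamma}\|_1\le\widehat\tau_j=O_P(1)$. Inequality (3), which holds for every sample, then gives $\widetilde{\boldsymbol\Gamma}\to\boldsymbol\Gamma$ in probability. Hence $\mathbb P(E\subseteq\widehat E)\to1$. ∎

## Appendix C: Proof of Proposition 5.1

The law of $X_1$ does not depend on $d$, and its density has tails of order $|x|^{-6}$. Thus the event $\mathcal A=\{n\le x_{11}^2\le2n\}$ has probability of order $n^{-5/2}$.

Let $Y$ be $X_1$ or $X_1^2$, and fix $h\in\mathbb R$. Since $|\psi(z)-z|\le z^2$ and $\mathbb EY^2<\infty$, the inequalities of Chebyshev and Markov give

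$$\sum_{i=2}^n\psi\big(\alpha_0(Y_i-\mathbb EY-hr)\big)=-h\sqrt{\frac{2\log d}{K_{\max}}}+O_P(1).$$

This sum is independent of $\mathcal A$. On $\mathcal A$, the omitted term $i=1$ is $O(1)$ for $Y=X_1$, and is $\log n+O(1)$ for $Y=X_1^2$.

Take $h=\pm1$ in the first case and $h=C+2$ in the second. We have $\sqrt{\log d}\to\infty$ and $\sqrt{\log d}=o(\log n)$. By monotonicity of $\psi$, with conditional probability tending to one given $\mathcal A$,

$$|\widehat\mu_1|\le r,\qquad\widehat m_1\ge1+(C+2)r,\qquad\text{and hence}\qquad\widehat\theta_1^2\ge1+(C+1)r.$$

By (4), $|\widetilde{\boldsymbol\Gamma}_{11}|\le1$ outside an event of probability at most $d^{-3}$. For large $n$, we therefore have

$$\boldsymbol\Omega_{11}-\widehat{\boldsymbol\Omega}_{11}\ge1-\frac1{1+(C+1)r}>Cr$$

with probability at least $\frac12\mathbb P(\mathcal A)-d^{-3}$. Since $d^{-3}=n^{-6}$, this eventually exceeds $3d^{-3}$. ∎
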